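# Bounded Memory and Unavoidable Biases in Processing Weak Signals

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision maker with $M$ memory states sees exogenous multinomial signals, which stop with chance $\eta$ each period, and then picks one of finitely many actions. The signals are weak, with strength of order $\sqrt\eta$, and carry $d$ features. I characterize how his choice can depend on the path of the evidence as $\eta\to0$. If $\eta^{-k/2}\ll M\ll\eta^{-(k+1)/2}$ for an integer $k<d$, the limit behaviors are exactly those of an agent with perfect recall who attends to $k$ linear features at a time. A free calendar adds none. Every such behavior, optimal or not, is random given the evidence, sensitive to its order, or permanently blind to $d-k$ features. In examples, optimal behavior must display order effects, or polarizes two agents with the same prior and data and nearly equal payoffs.

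## 1 Introduction

This paper asks which patterns of behavior a finite memory permits. Wilson (2014) studied a decision maker (DM) who uses a finite automaton to learn which of two states holds. When he expects many signals, his optimal memory is a ladder, and it displays inertia, order effects and polarization. Two questions remain. What does a memory bound do in richer problems, where beliefs cannot be ranked along a ladder? And which departures from Bayesian behavior does the bound itself force, whether or not the DM optimizes?

I address both in the limit that underlies Brownian models of learning. The termination chance $\eta$ vanishes, and each signal has strength $\delta=\sqrt\eta$, so that a Bayesian learns something but not everything. The accumulated evidence becomes a path in $\mathbb R^d$. A *choice rule* gives the chance of each action after each path.

Proposition 1 finds all feasible choice rules when $\delta^{-k}\ll M\ll\delta^{-(k+1)}$. They are the rules of an agent who never forgets, but who can watch only $k$ linear combinations of the evidence at a time, chosen in light of what he has seen. Capacity thus comes in whole units: $\delta^{-1.9}$ memory states achieve nothing in the limit that $\delta^{-1.1}$ do not. This remains true if transitions may depend on the date. Because the result concerns behavior, it applies to all decision problems at once, including those with a continuum of states or a changing state (Corollary 1).

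The hard part is necessity. An automaton may encode evidence in any way, and may absorb a feature now only to discard it later. As in Wilson's analysis, I attach a Bayesian belief to each memory state. I then show that any convex function of beliefs can be perturbed so that it curves appreciably in only $k$ directions at these few beliefs, or else falls rapidly over time there.

I next turn to biases. Proposition 3 shows that a feasible rule that is deterministic and ignores the order of the evidence must neglect $d-k$ fixed features forever. This yields the order of magnitude of the memory needed to match a Bayesian in any static problem without ties (Corollary 2). Proposition 2 solves a forecasting problem in closed form, and in it, arbitrarily small differences in payoffs polarize beliefs. Proposition 4 gives a static problem in which every optimal rule depends on the order of the evidence.

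Hellman and Cover (1970) and Wilson hold the signal distribution fixed, so my limit complements theirs and does not contain it. I leave open the borderline cases in which $M\delta^k$ has a finite positive limit, and I do not let actions affect signals.

## 2 The Model with Many Weak Signals

Signals lie in a finite set $S$, with full-support baseline distribution $\mu$. Signal $s$ has a vector of *features* $z_s\in\mathbb R^d$, with mean zero and identity covariance under $\mu$. Period $n=0,1,\dots$ occurs at date $n\eta$, where $\eta=\delta^2$.

A *drift* is a bounded step function $b:[0,\infty)\to\mathbb R^d$. Throughout, step functions have finitely many jumps on bounded intervals. Given $b$, signals are independent, and the signal $s_n$ of period $n$ equals $s$ with chance
$$\mu_s\,(1+\delta\, b(n\eta)\cdot z_s).$$
With $d=|S|-1$, every distribution within $O(\delta)$ of $\mu$ has this form.

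At the start of each period, the process ends with chance $\eta$, and the DM then picks an action $a$ from a finite set $A$. Otherwise he sees a signal and updates his memory. A *protocol* consists of an initial distribution over $M$ memory states, a transition rule, and a decision rule. Both rules may be random. The protocol is *stationary* if the rules are the same in all periods, as in Wilson (2014). It is *dated* if they may vary with the period.

A *decision problem* is a prior over states $\theta$, each with a drift $b_\theta$ and payoffs $u(t,a,\theta)$ for choosing $a$ at date $t$. Drifts and payoffs are uniformly bounded, measurable in $\theta$, and step functions of $t$. The problem is *static* if they do not vary with $t$. A world that switches among finitely many regimes is covered by letting $\theta$ be the whole path of regimes.

Let $\tau$ be the termination date. The *evidence* is the path
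$$Y_{n\eta}=\delta\sum_{j<n}z_{s_j},$$
linearly interpolated and stopped at $\tau$. I let $\delta\to0$ with $S,\mu,z$ and $A$ fixed, and suppress the dependence of $M$, $\tau$, $Y$ and the protocol on $\delta$.

## 3 Preliminary Analysis and an Attention Benchmark

Under zero drift, $(\tau,Y)$ converges in law to a unit exponential time and an independent Brownian motion stopped at that time. Call this law $\mathbb P$. Adding drift $b$ gives a law $\mathbb P^b$ with density
$$L^b=\exp\Big(\int_0^\tau b\cdot dY-\tfrac12\int_0^\tau|b|^2dt\Big).$$

A *choice rule* $\rho$ measurably assigns a distribution on $A$ to each $(\tau,Y)$. A sequence of protocols *generates* $\rho$ if, under zero drift, the law of $(\tau,Y,a)$ converges to $\mathbb P\otimes\rho$. By tightness, every sequence has a subsequence that generates some rule. That rule then describes behavior under all drifts.

**Lemma 1 (Change of Drift)** *If protocols generate $\rho$, then under any drift $b$ the law of $(\tau,Y,a)$ converges to $\mathbb P^b\otimes\rho$.*

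*Proof:* This is Le Cam's third lemma. Expand $\log(1+\delta b\cdot z)$ to second order. By the law of large numbers, the likelihood ratio of the observed signals is $L^b(\tau,Y)+o(1)$ in probability, and $L^b$ is a continuous function of $(\tau,Y)$. The ratios and their limit are nonnegative with mean one, so the ratios are uniformly integrable. □

Now consider an agent whose limitation is attention. A *$k$-feature plan* is a finite tree with an action at each node. Each nonterminal node also has:

- a duration $h>0$;
- a $k\times d$ matrix $P$ with orthonormal rows;
- a partition of $\mathbb R^k$ into finitely many boxes, one for each child.

An agent who reaches this node at date $t$ observes $P(Y_{t+h}-Y_t)$, and at date $t+h$ moves to the corresponding child. When the process ends, he takes the action of his current node. Write $\Pi_t=P^\top P$ for the projection in use at date $t$. At terminal nodes, let $\Pi_t$ be any fixed projection of rank $k$.

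Let $\mathcal R_k$ be the closure in $L^2(\mathbb P)$ of the choice rules of lotteries over $k$-feature plans. This set is convex, and hence weak-star compact in $L^\infty(\mathbb P)$. By refining durations and boxes, it contains every rule that depends only on $\tau$ and the path $PY$, for a fixed $P$. In particular, $\mathcal R_d$ contains all choice rules.

## 4 General Properties of a Bounded Memory

**Proposition 1 (Feasible Behavior)** *Fix an integer $0\le k\le d$.*

*(a) If $M\delta^{k+1}\to0$, every choice rule generated by dated protocols lies in $\mathcal R_k$.*

*(b) If $M\delta^{k}\to\infty$, every rule in $\mathcal R_k$ is generated by stationary protocols.*

So the feasible set is exactly $\mathcal R_k$ when
$$M\delta^k\to\infty\quad\text{and}\quad M\delta^{k+1}\to0,\tag{1}$$
and a calendar is then worthless. By contrast, with two states and a fixed signal distribution, a calendar lets a few memory states learn the truth (Cover, 1969).

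Part (b) uses $k$ counters, each with a range of order $1/\delta$. Part (a) rests on a bound on how fast beliefs can spread out.

To state that bound, suppose there are $K$ states, with drifts $b_\theta$ that are constant on $[t_0,t_1)$. Let $\Delta\subset\mathbb R^K$ be the simplex of beliefs. Let $p(t)$ be the posterior in period $\lceil t/\eta\rceil$, given only the period and the memory state. Let $\Sigma(p)$ be the $K\times d$ matrix with rows $p_\theta(b_\theta-\sum_{\theta'}p_{\theta'}b_{\theta'})$, which is the volatility of a Bayesian's belief. For a symmetric matrix $H$ with eigenvalues $\lambda_1(H)\ge\lambda_2(H)\ge\cdots$, put
$$F_k(H)=\lambda_1(H)+\dots+\lambda_k(H)=\max_P\operatorname{tr}(PHP^\top),$$
where $P$ has $k$ orthonormal rows. Below, $D^2$ is the Hessian in the variables other than time.

**Lemma 2 (The Speed of Learning)** *Let $f$ be smooth with compact support on $\mathbb R\times\mathbb R^K$, with $D^2f\ge0$ on $[t_0,t_1]\times\Delta$. If $M\delta^{k+1}\to0$, then uniformly over dated protocols,*
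$$\mathbb Ef(t_1,p(t_1))-\mathbb Ef(t_0,p(t_0))\le\int_{t_0}^{t_1}\mathbb E\Big[\partial_tf+\tfrac12F_k(\Sigma^\top D^2f\,\Sigma)\Big](t,p(t))\,dt+o(1).$$

For a Bayesian, Itô's formula gives the trace in place of $F_k$.

For intuition, split each period in two. The signal spreads the belief by about $\delta$, which raises $f$ in proportion to its curvature. The transition then pools posteriors, which can only lower a convex function on average. So curvature matters only near the $M$ beliefs that the DM can hold. When $M\ll\delta^{-(k+1)}$, their $\delta$-neighborhoods have negligible volume in every $(k+1)$-dimensional projection. This leaves room to shift curvature away from them until only $k$ directions remain. Appendices A.1–A.3 make this precise.

**Corollary 1 (Optimal Protocols)** *Assume (1). In any decision problem, the optimal payoffs of stationary and dated protocols both converge to the maximal payoff over $\mathcal R_k$. The rules generated by asymptotically optimal protocols are exactly the maximizers.*

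*Proof:* The payoff is a weak-star continuous linear function of the rule, so the maximum exists. By Lemma 1 and dominated convergence in $\theta$, payoffs converge along any sequence that generates a rule. Now apply Proposition 1. □

## 5 A Solved Forecasting Example

Take a static problem with finitely many states and a full-support prior $p_0$. Fix positive weights $w_\theta$ that sum to one, and let $\Phi(x)=\prod_\theta x_\theta^{w_\theta}$. The DM reports a forecast $a$ in the interior of $\Delta$, and loses $w_\theta\Phi(a)/a_\theta$ in state $\theta$. By the inequality of arithmetic and geometric means,
$$\sum_\theta x_\theta\, w_\theta\Phi(a)/a_\theta\ \ge\ \Phi(x)\tag{2}$$
for positive $x$, with equality only if $a$ is proportional to $x$. So a Bayesian would report his posterior, whatever the weights.

Restrict forecasts to finite grids $A_1\subset A_2\subset\cdots$ with dense union. Let $\Omega$ be the covariance matrix of $b_\theta$ under $w$. Let $\Pi^*$ project on its top $k$ eigenvectors.

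**Proposition 2 (Principal Components)** *As the grid is refined:*

*(a) The least expected loss over $\mathcal R_k$ tends to $\Phi(p_0)\big/\big(1+\tfrac12F_k(\Omega)\big)$.*

*(b) If $0<k<d$ and $\lambda_k(\Omega)>\lambda_{k+1}(\Omega)$, the forecast of any optimal rule converges in probability to the posterior given only $\tau$ and $\Pi^*Y_\tau$.*

*Proof:* STEP 1. A LOWER BOUND. Given a lottery over plans, define the unnormalized posterior
$$x_{t,\theta}=p_{0,\theta}\exp\Big(\int_0^tb_\theta\cdot\Pi_s\,dY_s-\tfrac12\int_0^t|\Pi_sb_\theta|^2ds\Big).$$
The expected loss is the zero-drift mean of the left side of (2) at $x=x_\tau$. Moreover,
$$\mathbb E\Phi(x_t)=\Phi(p_0)\,\tilde{\mathbb E}\exp\Big(-\tfrac12\int_0^t\operatorname{tr}(\Pi_s\Omega)\,ds\Big)\ge\Phi(p_0)e^{-tF_k(\Omega)/2},\tag{3}$$
where $\tilde{\mathbb E}$ gives $Y$ the drift $\Pi_s\sum_\theta w_\theta b_\theta$. Integrating against $e^{-t}dt$ gives the lower bound in (a).

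STEP 2. ATTAINING IT. Let $x^*$ be the process obtained with $\Pi_s=\Pi^*$ throughout, so that (3) is tight. Reporting the best grid point for $x^*_\tau$ is a rule in $\mathcal R_k$. Its loss tends to $\mathbb E\Phi(x^*_\tau)$ by dominated convergence.

STEP 3. UNIQUENESS. Approximate the optimal rules ever more closely by lotteries over plans. The expected slack in (2) and (3) must vanish. In the Frobenius norm,
$$F_k(\Omega)-\operatorname{tr}(\Pi\Omega)\ge\tfrac12\big(\lambda_k(\Omega)-\lambda_{k+1}(\Omega)\big)|\Pi-\Pi^*|^2.$$
So $\int_0^t|\Pi_s-\Pi^*|^2ds\to0$ in probability under the tilted law, for every $t$. The same holds under zero drift, since the tilting drift is bounded. Hence $x_\tau\to x^*_\tau$ in probability. Finally, near equality in (2) forces the ratios $x_{\tau,\theta}/a_\theta$ to be nearly equal across states. □

If $\Omega$ is nonsingular, the loss falls strictly with $k$. So none of the exponents in Proposition 1 can be improved.

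## 6 Behavioral Predictions

The predictions below flow from the fact that some evidence always goes unseen.

**Lemma 3 (Neglected Evidence)** *Fix $t_0>0$, a lottery over $k$-feature plans, and a drift that vanishes before $t_0$. Let the evidence run without termination. There is a random vector $v$ such that:*

*(a) Adding $v$ to $(Y_t)_{t\ge t_0}$ does not change its joint law with the plan's actions.*

*(b) The pair $(Y_{t_0},v)$ is independent of later increments of $Y$, and its law does not depend on the drift.*

*(c) Along any sequence of lotteries, $(Y_{t_0},v)$ has a subsequential limit in law, in which the support of $v$ contains a subspace of dimension $d-k$.*

*Proof:* Take independent Brownian motions $Z,Z',Z''$ with the given drift. Run the plan on $Z$, and set $dY=\Pi\,dZ+(I-\Pi)\,dZ'$. Then $Y$ is a Brownian motion with this drift in the joint filtration, and the plan acts on $Y$ exactly as on $Z$. Put
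$$v=\int_0^{t_0}(I-\Pi)\,d(Z''-Z').$$
This gives (a) and (b). Given $Z$ and the lottery, $v$ is $N(0,2C)$, where $C=\int_0^{t_0}(I-\Pi)\,dt$. These matrices lie in the compact set where $0\le C\le t_0I$ and $\operatorname{tr}C=(d-k)t_0$, and so have rank at least $d-k$. Any limit law of $v$ is a mixture of such normal laws, which gives (c). □

First, there is a capacity limit. Under zero drift, and given $\tau>t>s$, any estimate of $Y_t-Y_s$ based on the DM's action has mean squared error at least $(d-k)(t-s)$. For plans, this is the variance of $\int_s^t(I-\Pi)\,dZ'$. The bound is linear in the rule, so it holds throughout $\mathcal R_k$. Thus the shares of variance that he can recall, summed over all $d$ features, total at most $k$.

Second, some bias is unavoidable. Call a rule *pure* if the action is determined by $(\tau,Y)$. Call it *order-free* if it depends only on $\tau$ and the total evidence $Y_\tau$.

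**Proposition 3 (Noise, Order Effects, or Neglect)** *A pure, order-free rule $a=g(\tau,Y_\tau)$ lies in $\mathcal R_k$ if and only if it is almost surely a function of $(\tau,PY_\tau)$ for one fixed $k\times d$ matrix $P$.*

*Proof:* Sufficiency was noted in §3. For necessity, fix $t_0>0$. Let $G(t_0)$ be the group of vectors $v$ such that $g(t,y+v)=g(t,y)$ for almost all $y$ and $t>t_0$. With $N_t\sim N(0,(t-t_0)I)$, define
$$D(x,v)=\int_{t_0}^\infty e^{-t}\Pr\big[g(t,x+N_t+v)\ne g(t,x+N_t)\big]\,dt.$$
This function is continuous, because translation is continuous in $L^1_{\rm loc}$. It vanishes exactly when $v\in G(t_0)$, so $G(t_0)$ is closed.

Take lotteries over plans that disagree with $g$ with chance $\varepsilon\to0$. By Lemma 3(a,b), $\mathbb ED(Y_{t_0},v)\le2\varepsilon$. So in the limit of Lemma 3(c), $v\in G(t_0)$ almost surely. Hence $G(t_0)$ contains a subspace of dimension $d-k$.

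The largest subspace in $G(t_0)$ shrinks as $t_0\downarrow0$, and so is eventually constant. Choose $P$ whose kernel lies in that subspace. By Fubini's theorem, $g$ is almost everywhere a function of $(t,Py)$. □

In a static problem, $(\tau,Y_\tau)$ is a sufficient statistic in the limit model. If the Bayesian's best action is almost surely unique, his rule is therefore pure and order-free. Let $k^*$ be the least $k$ for which it has the form in Proposition 3.

**Corollary 2 (The Memory of a Bayesian)** *Consider a static problem with an almost surely unique best action and $k^*\ge1$. Stationary protocols approach the Bayesian payoff if $M\delta^{k^*}\to\infty$. Even dated protocols stay boundedly below it if $M\delta^{k^*}\to0$.*

Indeed, the unique optimal rule lies in $\mathcal R_{k^*}$, but not in the compact set $\mathcal R_{k^*-1}$.

Third, optimality can force order effects. Let $\theta$ be uniform on $\{-1,1\}^3$, with $b_\theta=(\beta\theta_1,\theta_2,\theta_3)$. The DM earns 1 for guessing $\theta_2$ correctly when $\theta_1=1$, or for guessing $\theta_3$ correctly when $\theta_1=-1$. Otherwise he earns 0. The first feature thus tells him which of the other two matters.

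**Proposition 4 (Order Effects)** *In this problem with $k=1$, no optimal rule is order-free once $\beta$ is large.*

The reason, detailed in §A.6, is that he must decide early where to look. The same evidence on $\theta_1$ would be less useful if it came late.

Finally, memory can polarize. In the forecasting example, let $\theta=b_\theta$ be uniform on $\{-1,1\}^2$, so that there are two independent issues. Take $k=1$ and $w_\theta=(1+c\,\theta_1\theta_2)/4$, where $0<|c|<1$. Then $\Omega$ has diagonal entries 1 and off-diagonal entries $c$. Write $Y^i$ for feature $i$ of the evidence. By Proposition 2(b), in the limit of fine grids:

- A DM with $c>0$ tracks only $Y^1+Y^2$. His forecasts of the two issues move in the same direction.
- A DM with $c<0$ tracks only $Y^1-Y^2$. His forecasts of the two issues move in opposite directions.

Now show the same signals to two such agents, each with an optimal protocol obeying (1). Let $\delta\to0$, and then refine the grid. With probability tending to one, they move apart on exactly one issue. This holds however small $|c|$ is, although unconstrained Bayesians would hold identical beliefs.

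## 7 Related Literature and Conclusion

A. COMPUTER SCIENCE AND MATHEMATICS. Hellman and Cover (1970) solved the long-run testing problem for two fixed distributions. Dated protocols with one weak binary signal are studied as the coin problem. Braverman, Garg and Woodruff (2020) and Braverman, Garg and Zamir (2021) proved that it needs polynomially many states, and I claim no novelty for that case. For several coins, the known direct sum theorems require a number of bits of order $\log N$ per coin, given $N$ tosses; see Braverman et al. (2024).

The closest result I know is Lemma B.3 of Wu, Wang and Deng (2026), on streaming mean estimation. It bounds the trace of the Fisher information in an $M$-state memory by $2N(2\log M+d)/\log(N+2)$. With $M=N^{\alpha/2}$, this is about $2\alpha$ features' worth. Proposition 1 identifies the limiting capacity as $\lfloor\alpha\rfloor$ for nonintegral $\alpha<d$, and finds the whole feasible set.

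It also gives the sharp exponent for a fixed number of coins: no dated protocol with $o(N^{d/2})$ states reports the majorities of $d$ fair coins with vanishing error. To see this, take $\eta=1/N$ and freeze the memory at date 1. The limit rule lies in $\mathcal R_{d-1}$. The argument for Proposition 3, with $t_0=1/2$, would then make the vector of signs invariant along a line, which it is not.

Lemma 4 below is a version of the convex function construction behind the parabolic maximum principle of Krylov (1976) and Tso (1985). Its proof uses the regularization of Lasry and Lions (1986). The link between rank and dimension in Lemma 5 parallels the estimates for measures in Arroyo-Rabasa et al. (2019). The smoothing in §A.4 adapts Krylov (2000).

B. PSYCHOLOGY. Cowan (2001) argues that working memory holds a small whole number of items, and ties this limit to the focus of attention. My model assumes neither items nor attention, yet an integer limit on attention emerges. The DM can still share this capacity among many features by switching quickly.

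C. ECONOMICS. I follow Wilson (2014) in the random horizon and in giving each memory state a Bayesian belief. Leung (2026) allows many states and shows that ignoring some can be optimal, while describing the general design problem as intractable. Fudenberg, Strack and Strzalecki (2018) and Liang, Mu and Syrgkanis (2022) assume a budget of attention across Brownian sources, and Schwartzstein (2014) derives biases from selective attention. Proposition 1 derives an attention constraint from memory. Under (1), limiting data on evidence and choices cannot distinguish the two limitations.

## A Omitted Proofs

Give $\mathbb R\times\mathbb R^m$ the metric $\operatorname{dist}((t,x),(t',x'))=\max(|t-t'|^{1/2},|x-x'|)$. Call its open balls $Q(X,r)$ *cylinders*. Write $|O|$ for the Lebesgue measure of $O$. In §§A.1–A.2, constants denoted $C$, or implicit in $O(\cdot)$, depend only on the dimensions.

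### A.1 A Convex Function Adapted to a Small Set

**Lemma 4** *For any open $O\subset Q(0,1)\subset\mathbb R\times\mathbb R^m$, there is a Lipschitz function $g$ on $(-1,1)\times\mathbb R^m$, with weak derivatives $0\le\partial_tg\le1$ and $0\le D^2g\le I$, such that*
$$\partial_tg+\operatorname{tr}D^2g\ge1\ \text{ a.e. on }O,\qquad |g|+|\nabla g|\le C|O|^{1/(m+1)}\ \text{ on }Q(0,1).$$

STEP 1: A DISCRETE CONSTRUCTION. Let $h=2/N$ and $t_j=-1+jh$. Define the open sets $O_j=\{x:[t_{j-1},t_j]\times\{x\}\subset O\}$. Write $v^*(\xi)=\sup_x[\xi\cdot x-v(x)]$.

Start from $w_N(x)=\max(|x|-3,0)$. Given $w_j$, let $w_{j-1}$ minimize
$$\int_{|\xi|<1}v^*(\xi)\,d\xi+2\int_{O_j}v(x)\,dx$$
over convex $v$ with $w_j-h\le v\le w_j$. These functions are 1-Lipschitz, being convex and below $w_N$. So a minimizer exists, by the Arzelà–Ascoli theorem and Fatou's lemma.

STEP 2: THE FUNCTIONS ARE SMALL. Comparison with $v=w_j$ gives $\int(w_{j-1}^*-w_j^*)\le2h|O_j|$. Hence $\int(w_0^*-w_N^*)\le2|O|$, with a nonnegative integrand.

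Suppose $w_0(x)=-c$ at some $|x|\le3$, and note that $c\le2$. Since $w_N^*(\xi)=3|\xi|$, the integrand is at least $c-6|\xi|$. So $c\le C|O|^{1/(m+1)}$.

STEP 3: A FIRST-ORDER CONDITION. Let $v=w_{j-1}$ and $G=O_j\cap\{v>w_j-h\}$. I claim that for Borel $Z\subset G$,
$$\big|\{\xi:|\xi|<1,\ \nabla v^*(\xi)\in Z\}\big|\ge2|Z|.\tag{4}$$
Take a continuous $\psi\ge0$ with compact support in $G$. For small $s>0$, the convex envelope of $v-s\psi$ is feasible. It lies below $v-s\psi$ and has the same conjugate. So optimality gives
$$\frac1s\int\big[(v-s\psi)^*-v^*\big]\ge2\int\psi.$$
For almost every $\xi$, the maximizer defining $v^*(\xi)$ is unique and equals $\nabla v^*(\xi)$. By the envelope theorem and bounded convergence, the left side tends to $\int\psi(\nabla v^*(\xi))\,d\xi$ as $s\to0$. This proves (4).

STEP 4: CAPPING THE CURVATURE. Let $\hat v$ be the infimum of all paraboloids $c+|x-y|^2/2$ that lie above $v$:
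$$\hat v(x)=\inf_y\Big[\tfrac12|x-y|^2+\sup_{y'}\big(v(y+y')-\tfrac12|y'|^2\big)\Big].$$
This is the Moreau envelope of a convex function, so $0\le D^2\hat v\le I$. The operation preserves order and commutes with adding constants. Hence $0\le\hat w_j-\hat w_{j-1}\le h$.

Also, $|x|^2/2-\hat v$ is the convex envelope of $|x|^2/2-v$. Wherever $\hat v(x)>v(x)$, this envelope is affine on a segment through $x$. Thus $\operatorname{tr}D^2\hat v\ge1$ a.e. on $\{\hat v>v\}$.

On $Z=G\cap\{\hat v=v\}$, the only subgradient of $v$ is $\nabla\hat v$, which is a 1-Lipschitz map. So (4) gives $2|Z|\le|\nabla\hat v(Z)|\le|Z|$, and $Z$ is null. At the remaining points of $O_j$, we have $\hat v=v=w_j-h\le\hat w_j-h$. Altogether,
$$(\hat w_j-\hat w_{j-1})/h+\operatorname{tr}D^2\hat w_{j-1}\ge1\quad\text{a.e. on }O_j.\tag{5}$$

STEP 5: THE LIMIT. Interpolate the $\hat w_j$ linearly between the dates $t_j$. Let $g$ be a locally uniform subsequential limit as $N\to\infty$. The derivative bounds pass to the limit as inequalities between distributions. So does (5), since the sets $[t_{j-1},t_j]\times O_j$ eventually cover each point of $O$.

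Finally, $\hat w_N=0$ on $|x|\le2$. So Step 2 gives $-C|O|^{1/(m+1)}\le g\le0$ there. Convexity then bounds $\nabla g$ on $|x|\le1$. □

### A.2 Flattening a Convex Function near Few Points

**Lemma 5** *Let $K>k$, let $f$ be smooth with compact support on $\mathbb R\times\mathbb R^K$, and fix $\varepsilon>0$ and $\Lambda>1$. There is $\kappa>0$ with the following property. If $E$ is a nonempty finite set on which $D^2f\ge0$, and $\#E\cdot\delta^{k+3}\le\kappa$, then some smooth $\varphi$ satisfies:*

*(a) $|\varphi-f|\le\varepsilon$ where $|x|\le1$, and $0\le D^2\varphi\le D^2f+\varepsilon I$ wherever $D^2f\ge0$.*

*(b) For $e\in E$, both $\partial_t\varphi$ and $D^2\varphi$ stay within $\varepsilon$ of their values at $e$ throughout $Q(e,\Lambda\delta)$.*

*(c) On $E$, for every $K\times d$ matrix $\Sigma$ of Frobenius norm at most $\Lambda$,*
$$\partial_t\varphi+\tfrac12\operatorname{tr}(\Sigma^\top D^2\varphi\,\Sigma)\le\partial_tf+\tfrac12F_k(\Sigma^\top D^2f\,\Sigma)+\varepsilon.$$

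Put $m=k+1$. Starting from $\varphi_0=f+\alpha|x|^2/2$, I make $J$ corrections at ever finer scales. The constants are chosen in the following order, and none depends on $E$ or $\delta$.

1. Choose $\alpha<1$ small and then $J$ large, as Step 5 requires. Put $\beta=\alpha/(3J)$.
2. Let $L_0$ be a Lipschitz constant of $(\partial_tf,D^2f)$ in the metric above. Put $\zeta_j=c\beta/(1+L_j)$ and $L_{j+1}=L_j+C/\zeta_j^2$. Here $c\le1/10$ is a small dimensional constant and $C$ is a large one.
3. Choose $\Gamma\ge3^{m+2}$ large, and finally $\kappa$ small.

Set $\gamma=\Lambda\delta/\zeta_J$.

STEP 1: LOCAL SCALES. For $0\le j\le J$, call a cylinder of radius $r$ *$j$-crowded* if it contains at least $\Gamma^{j-J}(r/\gamma)^{m+2}$ points of $E$. Let $O_j$ be the union of these cylinders, and put
$$\ell_j(X)=\max\Big(\gamma,\ \sup\{r-\operatorname{dist}(X,X'):Q(X',r)\text{ is $j$-crowded}\}\Big).$$
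Each $\ell_j$ is 1-Lipschitz, and $\ell_{j+1}\le\ell_j$. For small $\kappa$, we have $\ell_0\le1$. If $e\in E$, then $Q(e,\gamma)$ is $j$-crowded, and therefore $Q(e,\ell_j(e))\subset O_j$.

Fix $X$, put $\ell=\ell_j(X)$, and let $P$ be an $m\times K$ matrix with orthonormal rows. I claim that
$$\big|\{(t,Px):(t,x)\in O_{j+1}\cap Q(X,\ell)\}\big|\le C\ell^{m+2}/\Gamma.\tag{6}$$
No cylinder $Q(X,R)$ with $R>\ell$ is $j$-crowded. A $(j+1)$-crowded cylinder of radius $r$ that meets $Q(X,\ell)$ lies in $Q(X,\ell+2r)$. So $\Gamma r^{m+2}<(\ell+2r)^{m+2}$, which gives $r<\ell$.

All such cylinders thus lie in $Q(X,3\ell)$. By counting points, any disjoint family of them has $\Gamma\sum r_i^{m+2}\le(3\ell)^{m+2}$. By Vitali's covering lemma, the fivefold enlargements of some disjoint family cover them all. Each enlargement projects to a set of measure $Cr_i^{m+2}$. This proves (6).

STEP 2: PARTITIONS OF UNITY. Given $\ell=\ell_j$ and $\zeta\le1/10$, choose a maximal family of disjoint cylinders $Q(X_i,r_i/5)$ with $r_i=\zeta\ell(X_i)$. Since $\ell$ is 1-Lipschitz, the cylinders $Q(X_i,r_i/2)$ cover the space. The cylinders $Q_i=Q(X_i,r_i)$ have overlap at most $C$, and overlapping ones have comparable radii.

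Normalizing bump functions gives smooth $\chi_i\ge0$, supported in $Q_i$, that sum to one. Count a time derivative as having order two. Then the derivatives of $\chi_i$ of order $q\le4$ are $O(r_i^{-q})$. Call this the partition for $(\ell,\zeta)$.

STEP 3: ONE CORRECTION. Write $\Psi_j=(\partial_t\varphi_j,D^2\varphi_j)$. Assume inductively that
$$|\Psi_j(X)-\Psi_j(X')|\le L_j\operatorname{dist}(X,X')/\ell_j(X)\quad\text{whenever }\operatorname{dist}(X,X')\le\ell_j(X)/2.\tag{7}$$
This holds for $j=0$, since $\ell_0\le1$.

Take the partition for $(\ell_j,\zeta_j)$. Call index $i$ *active* if $\lambda_m(D^2\varphi_j(X_i))\ge2\alpha$. For inactive $i$, put $g_i=0$. For active $i$, let the rows of $P_i$ be the top $m$ eigenvectors of this matrix. Apply Lemma 4, translated and rescaled to radius $r_i$, to the image of $O_{j+1}\cap Q_i$ under $(t,x)\mapsto(t,P_ix)$. Composing with this map gives a function $g_i$ on $Q_i$ with
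$$0\le\partial_tg_i\le1,\qquad 0\le D^2g_i\le P_i^\top P_i,\qquad \partial_tg_i+\operatorname{tr}D^2g_i\ge1\ \text{ a.e. on }O_{j+1}\cap Q_i.$$
By (6), $|g_i|\le\omega r_i^2$ and $|\nabla g_i|\le\omega r_i$, where $\omega=C(\zeta_J^{m+2}\Gamma)^{-1/(m+1)}$. The choice of $\Gamma$ makes $\omega$ as small as I wish. So $g=\sum_i\chi_ig_i$ obeys $|g|\le\omega$ and
$$(\partial_tg,D^2g)=\sum_i\chi_i\,(\partial_tg_i,D^2g_i)+O(\omega).\tag{8}$$

Next I smooth $g$. Take the partition $(\chi'_l)$ for $(\ell_{j+1},1/10)$, with radii $r'_l$. Let $g^l$ be the convolution of $g$ with a standard smooth probability kernel, even in $x$, supported in $Q(0,\sigma_l)$, where $\sigma_l=\zeta_jr_l'$. Define
$$\tilde g=\sum_l\chi'_l\,g^l,\qquad\varphi_{j+1}=\varphi_j-\alpha\tilde g.$$

Since $\partial_tg$ and $D^2g$ are $O(1)$, we have $|g^l-g|\le C\sigma_l^2$. Interpolating with the Hessian bound gives $|\nabla(g^l-g)|\le C\sigma_l$. The derivatives of the $\chi'_l$ sum to zero, so
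$$(\partial_t\tilde g,D^2\tilde g)=\sum_l\chi'_l\,(\partial_tg^l,D^2g^l)+O(\zeta_j).\tag{9}$$

To verify (7) for $j+1$, write $\tilde g=g^{l_0}+\sum_l\chi_l'(g^l-g^{l_0})$ near a point of the cylinder with index $l_0$. Let $\sigma=\sigma_{l_0}$. The derivatives of $g^l-g^{l_0}$ of order $q\le4$ are $O(\sigma^{2-q})$. So are those of $g^{l_0}$, for $2\le q\le4$. Hence $(\partial_t\tilde g,D^2\tilde g)$ has space derivatives $O(1/\sigma)$ and time derivative $O(1/\sigma^2)$. As $\sigma$ is comparable to $\zeta_j\ell_{j+1}$, this gives (7) with the constant $L_{j+1}$.

STEP 4: THE EFFECT OF A CORRECTION. By (8) and (9), $(\partial_t\tilde g,D^2\tilde g)(X)$ is an average of values of $(\partial_tg_i,D^2g_i)$ over $Q(X,\zeta_j\ell_{j+1}(X))$, plus an error $O(\omega+\zeta_j)$. Take $c$ small and $\Gamma$ large, so that this error is at most $\beta/(K+1)$.

Every index in the average has $\operatorname{dist}(X,X_i)\le3\zeta_j\ell_j(X)$. So by (7), $D^2\varphi_j(X_i)$ is within $\beta$ of $D^2\varphi_j(X)$. Three conclusions follow.

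(i) Since $\partial_tg_i\ge0$ and $D^2g_i\ge0$,
$$\partial_t\varphi_{j+1}\le\partial_t\varphi_j+\beta,\qquad D^2\varphi_{j+1}\le D^2\varphi_j+\beta I.$$

(ii) For active $i$, subtracting $\alpha P_i^\top P_i$ from $D^2\varphi_j(X_i)$ lowers only eigenvalues that are at least $2\alpha$. Hence
$$\lambda_K(D^2\varphi_{j+1})\ge\min\{\alpha,\lambda_K(D^2\varphi_j)\}-3\beta.$$

(iii) Suppose $e\in E$ and $\lambda_m(D^2\varphi_j(e))\ge3\alpha$. Then every index in the average at $e$ is active, and the averaging cylinder lies in $O_{j+1}$. So the correction lowers $\partial_t\varphi+\operatorname{tr}D^2\varphi$ at $e$ by at least $\alpha-\beta\ge\alpha/2$.

STEP 5: COMPLETING THE PROOF. Let $\varphi=\varphi_J$. By (i), $\partial_t\varphi\le\partial_tf+\alpha$ and $D^2\varphi\le D^2f+2\alpha I$. By (ii) and $3J\beta=\alpha$, we have $D^2\varphi\ge0$ wherever $D^2f\ge0$. Also, $|\varphi-f|\le\alpha/2+J\omega$ for $|x|\le1$. This gives (a). Part (b) follows from (7), since $\Lambda\delta\le\zeta_J\ell_J(e)$.

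For (c), fix $e\in E$. Suppose first that (iii) applies at all $J$ corrections. As $\operatorname{tr}D^2\varphi(e)\ge0$,
$$\partial_t\varphi\le\partial_tf+\operatorname{tr}D^2f+K\alpha-J\alpha/2\quad\text{at }e.$$
The trace term in (c) is bounded in terms of $f$ and $\Lambda$, so (c) holds once $J$ is large.

Otherwise, (i) gives $\lambda_{k+1}(D^2\varphi(e))\le4\alpha$. Then $D^2\varphi(e)\le H+4\alpha I$, where $H$ has rank at most $k$ and $0\le H\le D^2f(e)+2\alpha I$. The matrix $\Sigma^\top H\Sigma$ also has rank at most $k$, so its trace equals $F_k(\Sigma^\top H\Sigma)$. Thus
$$\operatorname{tr}(\Sigma^\top D^2\varphi\,\Sigma)\le F_k(\Sigma^\top D^2f\,\Sigma)+6\alpha\Lambda^2,$$
and (c) holds once $\alpha$ is small. □

### A.3 The Speed of Learning: Proof of Lemma 2

Termination is independent of everything else, so let the protocol run forever. Let $p_n$ be the belief given the memory state in period $n$. Let $\hat p_n$ be the belief given also the signal $s_n$. For $n\eta\in[t_0,t_1)$, Bayes' rule gives
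$$\hat p_n-p_n=\frac{\delta\,\Sigma(p_n)z_{s_n}}{1+\delta\sum_\theta p_{n,\theta}\,b_\theta\cdot z_{s_n}}.$$
Given the memory state, this has mean zero and covariance $\eta\Sigma\Sigma^\top+O(\delta^3)$. Choose $\Lambda>1$ so that $|\Sigma|\le\Lambda$ and $|\hat p_n-p_n|<\Lambda\delta$.

Let $E$ consist of all possible pairs $(n\eta,p_n)$ with $n\eta\in[t_0,t_1)$. It has $O(M/\delta^2)$ elements, so $\#E\cdot\delta^{k+3}\to0$. Fix $\varepsilon>0$, and for small $\delta$ take $\varphi$ from Lemma 5. (If $K\le k$, then $\varphi=f$ already has the stated properties.)

The next memory state depends on $\theta$ only through the current state and signal. So $p_{n+1}$ is a conditional expectation of $\hat p_n$. By Lemma 5(a) and Jensen's inequality,
$$\mathbb E\varphi(n\eta,p_{n+1})\le\mathbb E\varphi(n\eta,\hat p_n).$$
Now expand about $(n\eta,p_n)\in E$, using Lemma 5(b) for the remainder and then Lemma 5(c):
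$$\mathbb E\varphi(n\eta,p_{n+1})-\mathbb E\varphi((n-1)\eta,p_n)\le\eta\,\mathbb E\big[\partial_tf+\tfrac12F_k(\Sigma^\top D^2f\,\Sigma)\big](n\eta,p_n)+O\big(\eta(\varepsilon+\delta)\big).$$
The implicit constant depends only on $f$, $\Lambda$ and the signal structure. Sum over $n$, and replace $\varphi$ by $f$ at the two ends. Since $\varepsilon$ is arbitrary, the lemma follows. □

### A.4 Necessity: Proof of Proposition 1(a)

STEP 1: REDUCTION TO FINITELY MANY STATES. Suppose protocols generate $\rho\notin\mathcal R_k$. By separation, there are functions $G_a\in L^1(\mathbb P)$ such that $\mathbb E\sum_aG_a\rho_a$ strictly exceeds its maximum over $\mathcal R_k$.

Consider the functions $e^\tau\mathbf 1\{\tau\in I\}L^b$, where $I$ is a dyadic interval and $b$ has rational values and finitely many dyadic jumps. Their span is dense in $L^1(\mathbb P)$. Indeed, take a bounded function orthogonal to all of them. At almost every date it is orthogonal to every such stochastic exponential, and so it vanishes, by uniqueness of the Laplace transform.

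I may therefore assume that
$$G_a=e^\tau\sum_{\theta=1}^Kp_{0,\theta}\,u(\tau,a,\theta)L^{b_\theta}.$$
Here $p_0$ is uniform, $u$ and the $b_\theta$ are dyadic step functions, and $u$ vanishes from some integer date $T$ on. Put $U(t,x)=\max_a\sum_\theta x_\theta u(t,a,\theta)$. By Lemma 1,
$$\mathbb E\sum_aG_a\rho_a\le\limsup_{\delta\to0}\int_0^T\mathbb EU(t,p(t))\,dt.\tag{10}$$
For a contradiction, I show that the right side is at most $V^*$, the supremum of this objective over plans.

STEP 2: THE BEST PLAN. Take a dyadic $h$ so small that $u$ and the drifts are constant on each stage $[jh,(j+1)h)$. For $x\in\mathbb R^K_+$, set $V_{T/h}=0$ and
$$V_j(x)=hU(jh,x)+\max_P\mathbb EV_{j+1}(x\circ L^{j,P}).\tag{11}$$
Here $\circ$ is the coordinatewise product, and
$$L^{j,P}_\theta=\exp\big(\sqrt h\,Pb_\theta\cdot N-h|Pb_\theta|^2/2\big),$$
with $N$ standard normal in $\mathbb R^k$ and the drifts those of stage $j$.

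By induction, $V_j$ is convex, homogeneous of degree one, and $T\max|u|$-Lipschitz in the $\ell^1$ norm. Hence $|V_j-V_{j+1}|=O(\sqrt h\,|x|)$.

Also, $V_j(x)$ is the supremum payoff of plans that start at date $jh$ with weights $x$ and use durations $h$. To see this, approximate $V_{j+1}$ on $\Delta$ by the best of finitely many continuation plans. Then approximate the sets of observations on which each is best by finite unions of boxes. In particular, $V_0(p_0)\le V^*$.

STEP 3: SMOOTHING. Fix a small $\varepsilon>0$. Let $\xi$ have independent coordinates, each with a smooth density supported in $[1-\varepsilon,1+\varepsilon]$. Put $\bar V_j(x)=\mathbb EV_j(x\circ\xi)$. This function is convex and homogeneous. It is smooth on the open orthant, with local derivative bounds that are independent of $j$ and $h$.

Coordinatewise products commute, so averaging (11) gives, for each $P$,
$$\bar V_j(x)\ge hU(jh,x)-O(\varepsilon h|x|)+\mathbb E\bar V_{j+1}(x\circ L^{j,P}).$$
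Fix $0<\varepsilon'\le\varepsilon$, and set $x=p+\varepsilon'\mathbf 1$ for $p\in\Delta$. Let $B$ have rows $b_\theta$, and let $H=\operatorname{diag}(x)D^2\bar V_{j+1}(x)\operatorname{diag}(x)$. A Taylor expansion, followed by maximization over $P$, yields
$$\frac{\bar V_{j+1}(x)-\bar V_j(x)}h+U(jh,p)+\tfrac12F_k(B^\top HB)\le O(\varepsilon)+O_{\varepsilon,\varepsilon'}(\sqrt h).\tag{12}$$

STEP 4: THE BOUNDARY OF THE SIMPLEX. Put $W_j(p)=\bar V_j(p+\varepsilon'\mathbf 1)$. This is smooth and convex on a neighborhood of $\Delta$. Let $\tilde B=B-\mathbf 1p^\top B$ and $R=\operatorname{diag}(p_\theta/x_\theta)$. Homogeneity gives $H\mathbf 1=0$, so
$$B^\top HB=\tilde B^\top H\tilde B,\qquad\Sigma^\top D^2W_{j+1}\Sigma=\tilde B^\top RHR\tilde B.$$

The derivative $\partial_\theta\bar V_{j+1}$ is a multiplicative convolution of a bounded function with a smooth kernel. So $x_\theta\partial^2_\theta\bar V_{j+1}=O_\varepsilon(1)$. As $H\ge0$, it follows that $|H_{\theta\theta'}|=O_\varepsilon(\sqrt{x_\theta x_{\theta'}})$. Now $1-R_{\theta\theta}=\varepsilon'/x_\theta$ and $x_\theta\ge\varepsilon'$. Therefore $RHR-H=O_\varepsilon(\sqrt{\varepsilon'})$.

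STEP 5: COMPLETING THE PROOF. Let $W(t,p)$ interpolate the $W_j$ linearly in time. By Step 2, $D^2W_j-D^2W_{j+1}=O_{\varepsilon,\varepsilon'}(\sqrt h)$. Choose $\varepsilon'$ small, and then $h$ small. By (12) and Step 4, on every stage and throughout $\Delta$,
$$\partial_tW+\tfrac12F_k(\Sigma^\top D^2W\,\Sigma)\le-U+O(\varepsilon).$$
On each stage, extend $W$ to a smooth function with compact support and apply Lemma 2. Sum over the stages. Since $W(T,\cdot)=0$ and $p(0)=p_0$,
$$\int_0^T\mathbb EU(t,p(t))\,dt\le W(0,p_0)+O(\varepsilon)+o(1)\le V^*+O(\varepsilon)+o(1).$$
As $\varepsilon$ is arbitrary, this and (10) contradict the separation in Step 1. □

### A.5 Sufficiency: Proof of Proposition 1(b)

Fix a plan and a large integer $q$. The memory stores the current node, a phase in $\{1,\dots,q\}$, and a counter $c\in q^{-1}\mathbb Z^k$ with $|c|\le q/\delta$. This takes $O_q(\delta^{-k})$ states.

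At a node with parameters $(h,P)$, the DM does the following each period.

- He rounds $Pz_s$ to a neighboring point of $q^{-1}\mathbb Z^k$, randomly and without bias. He adds it to the counter, unless the counter would overflow.
- He advances the phase with chance $q\eta/h$.
- When the last phase ends, he moves to the child whose box contains $\delta c$, and resets the phase and counter.

This protocol is stationary.

Now let $\delta\to0$ and then $q\to\infty$, under zero drift. The time spent at a node has mean $h$ and variance at most $h^2/q$. The rounding error in $\delta c$ has variance $O(h/q^2)$. The chance of overflow vanishes, by the martingale maximal inequality. Since the paths $Y$ are tight, the increments over the actual and the planned stages differ by a vanishing amount. The boundaries of the boxes and the planned switching dates are null under $\mathbb P$. So with probability tending to one, the protocol takes the action that the plan assigns to $(\tau,Y)$. That assignment is $\mathbb P$-almost surely continuous, and so the law of $(\tau,Y,a)$ converges to that of the plan.

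A finite lottery over plans is implemented by the initial distribution. Finally, convergence in law is metrizable, and $M\delta^k\to\infty$ eventually accommodates any fixed lottery and any fixed $q$. A diagonal sequence therefore generates any given rule in $\mathcal R_k$. □

### A.6 Order Effects: Proof of Proposition 4

STEP 1. A Bayesian who is told $\theta_1$ earns a payoff $u^*$ that does not depend on $\beta$. His almost surely unique best action is the sign of $Y^2_\tau$ if $\theta_1=1$, and the sign of $Y^3_\tau$ otherwise. The DM can watch feature 1 until date $1/\beta$, and then watch the feature it indicates. This rule lies in $\mathcal R_1$, and its payoff tends to $u^*$ as $\beta\to\infty$. So optimal rules agree with this Bayesian with probability tending to one.

STEP 2. Suppose there are order-free optimal rules $\rho_\beta$ along a sequence $\beta\to\infty$. At any date, the law of $(Y^2,Y^3)$ does not depend on $\beta$ and is equivalent to the zero-drift law. It is also independent of $Y^1$. So along a subsequence, for almost every date $T$, the following hold with probability tending to one:

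- If $Y_T\sim N((\beta T,0,0),TI)$, then $\rho_\beta$ picks the sign of $Y_T^2$.
- If $Y_T\sim N((-\beta T,0,0),TI)$, then $\rho_\beta$ picks the sign of $Y_T^3$.

For almost every $T$, the date-$T$ section of each $\rho_\beta$ is also an $L^2$ limit of those of lotteries over plans. Fix a $T$ with all these properties.

STEP 3. Consider the two drifts that vanish until $T/2$ and equal $(\pm2\beta,0,0)$ afterward. They give $Y_T$ the two laws in Step 2. Since $\rho_\beta$ is order-free, it picks the same signs under these drifts. So do lotteries over plans that approximate it closely enough.

Apply Lemma 3 to these lotteries with $t_0=T/2$. By part (a), the chance that adding $v$ changes the sign of $Y^2_T$ vanishes under the first drift. The same holds for $Y^3_T$ under the second. By part (b), the limit law of $v$ is common to both drifts, and so it has $v^2=v^3=0$ almost surely. But by part (c), its support contains a plane. This is a contradiction. □
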